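# The Complexity of Learning Mixtures of Linear Regressions at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of $k$ linear regressions with Gaussian covariates in $\mathbb R^d$ can be learned in polynomial time when the responses are noiseless. It has remained open how the cost of recovering the regressors grows with the ratio $\rho=\sigma/\Delta$ of the noise level to their separation. We determine this cost for all $k$, $d$ and $\rho$, up to a constant factor in the exponent. The optimal number of samples and the optimal running time are both $(d\,e^{\Psi})^{\Theta(1)}$, where $\Psi=\log k+\rho\min\{d,\log k/\log(2+\rho)\}$ for $\rho\le k$, and $\Psi=k\log(e\rho/k)$ for $\rho>k$. For $d\ge\log k$ and $2\le\rho\le k$, the complexity is therefore $d^{\Theta(1)}k^{\Theta(\rho/\log\rho)}$. No noise level has a superpolynomial gap between statistics and computation. Our main tool is a dimension-free lower bound on the least eigenvalue of a Gaussian kernel matrix on separated points, which we prove by following small powers of the matrix across scales.

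## 1 Introduction

Mixtures of linear regressions are a basic model for supervised data drawn from several unlabeled populations (De Veaux, 1989; Jordan and Jacobs, 1994). Each response is a noisy linear measurement of one of $k$ unknown vectors, and the learner is not told which one. The goal is to recover these vectors.

For Gaussian covariates and little or no noise, the dependence on $k$ has improved from exponential (Li and Liang, 2018) to subexponential (Chen et al., 2020) and then quasi-polynomial (Diakonikolas and Kane, 2020). Diakonikolas and Kane (2025) estimated the density in polynomial time when the regressors are bounded and the noise level is constant. Recently, Cao et al. (2027) obtained polynomial-time density estimation at every noise level, together with exact recovery in the noiseless case.

With noise, recovering the regressors can be much harder than estimating the density, because very different mixtures can have nearly the same law. The relevant parameter is the ratio $\rho$ of the noise level to the smallest distance between two regressors. How large can $\rho$ be if recovery is to have polynomial cost, and what is the cost beyond that point?

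We answer both questions. We give an explicit exponent $\Psi(k,d,\rho)$, an algorithm whose cost is polynomial in $d\,e^{\Psi}$, and a matching lower bound on the number of samples used by any estimator. In high dimension, polynomial cost is possible exactly when $\rho=O(1)$. Beyond this threshold, the exponent of $k$ grows as $\rho/\log\rho$.

**Comparison with previous works.** Earlier recovery guarantees for many components concern small noise. Chen et al. (2020) require a noise level of the order of the target accuracy, and their cost is exponential in $\sqrt k$. Diakonikolas and Kane (2020), and the local analysis of EM by Kwon and Caramanis (2020), require noise polynomially smaller than the separation. The closest lower bound is in Diakonikolas and Kane (2020, Section 8.11). It shows that $\exp(\Omega(k^{2/3}))$ samples are needed when $d=1$ and $\rho\asymp k^{2/3}$, which is one point of our formula. For spherical Gaussian mixtures, Regev and Vijayaraghavan (2017) showed that polynomial sample complexity requires a separation of order $\sigma\sqrt{\log k}$. For regression, a separation of order $\sigma$ turns out to suffice.

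Our main new ingredient is Theorem 3. Classical bounds on the least eigenvalue of the matrix $(e^{-t\|x_i-x_j\|^2})$ on $1$-separated points have the form $e^{-O(d^2/t)}$ (Narcowich and Ward, 1991; Schaback, 1995). We replace $d$ by a quantity that does not depend on the dimension and that decreases as $t$ decreases.

Several other ingredients are borrowed. The proof of Theorem 3 uses the Stroock–Varopoulos computation from reverse hypercontractivity (Mossel et al., 2013; Beigi et al., 2020). The algorithm compresses moment tensors by the method of Liu and Li (2022) and Diakonikolas and Kane (2025). Descending towards the regressors using Fourier statistics of the residuals is an idea of Chen et al. (2020), and Cao et al. (2027) also combine localized moments with compression. The lower bound uses moment matching in low dimension (Regev and Vijayaraghavan, 2017), obtained from the Borsuk–Ulam theorem as in Hardt and Price (2015), and a Hermite expansion as in Wu and Yang (2020).

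**Layout of the paper.** Section 2 defines the model and the exponent. Section 3.1 states the eigenvalue bounds, Section 3.2 the complexity bounds, and Section 3.3 the resulting thresholds. Section 4 lists remaining questions. Complete proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Logarithms are natural and $k\ge2$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm and $\preceq$ for the semidefinite order. For $\tau\ge0$ and $x\in\mathbb R^d$, let
$$\varphi_\tau(x)=\Big(\sqrt{\tau^n/n!}\;x^{\otimes n}\Big)_{n\ge0}\in\mathcal F:=\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n},\qquad\text{so that}\quad\langle\varphi_\tau(x),\varphi_\tau(x')\rangle=e^{\tau\langle x,x'\rangle}.$$
Running time counts real arithmetic operations. Elementary functions and Gaussian sampling have unit cost, and symmetric eigendecomposition has polynomial cost.

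**Mixtures of linear regressions.** We use the standard model with Gaussian covariates.

**Definition 1.** For $\sigma,\Delta,\alpha,B>0$, the class $\mathcal M(k,d,\sigma,\Delta,\alpha,B)$ consists of the laws of the pairs $(X,Y)$ with
$$Y=\langle\beta_I,X\rangle+\sigma\xi .$$
Here $X\sim\mathcal N(0,\mathbf I_d)$, $\xi\sim\mathcal N(0,1)$ and $I\in\{1,\dots,k\}$ are independent. The parameters satisfy $w_j:=\mathbf P(I=j)\ge\alpha$, $\|\beta_j\|\le B$, and $\|\beta_i-\beta_j\|\ge\Delta$ for $i\ne j$. An estimator *$\varepsilon$-recovers* the class if, given independent samples from any member, it returns $\hat\beta_1,\dots,\hat\beta_k$ such that $\max_j\|\hat\beta_j-\beta_j\|\le\varepsilon$ up to a permutation, with probability at least $9/10$.

**Definition 2.** With $\rho=\sigma/\Delta$, the *complexity exponent* is
$$\Psi=\Psi(k,d,\rho)=\begin{cases}\log k+\rho\,\min\Big\{d,\dfrac{\log k}{\log(2+\rho)}\Big\},&0<\rho\le k,\\[2mm] k\log(e\rho/k),&\rho>k.\end{cases}$$

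In both cases $e^\Psi\ge\max\{k,\rho\}$.

**Gaussian kernel matrices.** Let $x_1,\dots,x_k\in\mathbb R^d$ be *$1$-separated*, meaning that $\|x_i-x_j\|\ge1$ for $i\neq j$. For $t>0$, put
$$K_t=\big(e^{-t\|x_i-x_j\|^2}\big)_{i,j\le k}.$$
This matrix is positive definite. Since $K_{t+s}$ is the entrywise product of $K_t$ and $K_s$, the Schur product theorem shows that $\lambda_{\min}(K_t)$ is nondecreasing in $t$.

These matrices enter through the identity
$$\mathbf E\,e^{\mathrm i\kappa(Y-\langle\beta,X\rangle)}=e^{-\kappa^2\sigma^2/2}\sum_jw_je^{-\kappa^2\|\beta_j-\beta\|^2/2}.$$
With $x_j=\beta_j/\Delta$ and $t=\kappa^2\Delta^2/2$, the data reveal the kernel of $K_t$, attenuated by $e^{-t\rho^2}$. A large $t$ weakens the signal, and a small $t$ makes $K_t$ ill-conditioned. The exponent $\Psi$ balances these two losses.

## 3 Theoretical results

### 3.1 Conditioning of Gaussian kernel matrices

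We begin with the bound that holds in every dimension.

**Theorem 3.** Let $J\ge1$ be an integer and $m=2+2(\log k)/J$. For any $k$ points that are $1$-separated, and any $0<t\le m\,32^{-J}$,
$$\lambda_{\min}(K_t)\ge\frac1k\exp\Big(-\frac{256\,m^2}{t}\Big).$$

The number $m$ takes the place of the dimension in the classical bound. The proof is by contradiction. From an approximate null vector of $K_t$ we build a weighted kernel matrix $M$ with trace at most one. For small $\theta$, the quantity $\operatorname{tr}M^\theta$ is a soft count of its eigenvalues and cannot exceed $k$. The null vector forces this count to grow by a factor $e^m/2$ at each of $J$ successive scales, which makes it larger than $k$.

Combining Theorem 3 with classical estimates gives the form we need.

**Proposition 4.** For any $k$ points in $\mathbb R^d$ that are $1$-separated, any $\rho>0$ and any $t\ge\Psi/\rho^2$, one has $\lambda_{\min}(K_t)\ge e^{-C\Psi}$.

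**Remark.** Diagonal dominance requires $t$ of order $\log k$, which leads to the cost $k^{O(1+\rho^2)}$. The case $J=1$ of Theorem 3 leads to $k^{O(1+\rho)}$. The optimal exponent comes from using $J\asymp\log(2+\rho)$ scales.

### 3.2 Sample and time complexity

#### 3.2.1 Upper bound

The algorithm keeps at most $k$ centers that cover the regressors, and it repeatedly halves the covering radius. The next statement describes one step.

**Proposition 5.** Let $0<\varepsilon\le\Delta/4$ and $0<\delta<1/2$. Given a center $\beta\in\mathbb R^d$, a radius $r\ge\varepsilon$ and samples from a member of $\mathcal M(k,d,\sigma,\Delta,\alpha,B)$, one can compute a list that has both of the following properties with probability at least $1-\delta$:

1. every element of the list is within $r/8$ of some $\beta_j$;
2. every $\beta_j$ with $\|\beta_j-\beta\|\le r$ is within $r/8$ of some element of the list.

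The number of samples and the running time are at most $\big(d\,e^\Psi\Delta/(\alpha\varepsilon\delta)\big)^C$.

**Theorem 6.** For $0<\varepsilon\le\Delta/4$, there is an algorithm that $\varepsilon$-recovers $\mathcal M(k,d,\sigma,\Delta,\alpha,B)$ with number of samples and running time at most
$$\Big(d\,e^{\Psi}\,\frac{\Delta}{\alpha\varepsilon}\,\log\frac{2B}{\varepsilon}\Big)^{C}.$$

**Remark.** The exponents of $d$, $1/\alpha$ and $1/\varepsilon$ in this bound do not depend on the noise level.

#### 3.2.2 Lower bound

The exponent cannot be improved, even with equal weights and unlimited computation.

**Theorem 7.** For all $k\ge2$, $d\ge1$ and $\sigma,\Delta>0$, any estimator that $(\Delta/4)$-recovers $\mathcal M(k,d,\sigma,\Delta,1/k,4k\Delta)$ needs at least $c\,(d\,e^{\Psi})^{c}$ samples.

### 3.3 Noise-level thresholds

Theorems 6 and 7, together with Definition 2, give the following.

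**Corollary 8.** For the recovery problem of Theorem 7, the optimal number of samples and the optimal running time both lie between $c(d\,e^\Psi)^c$ and $(d\,e^\Psi)^C$. In particular:

1. if $d\ge\log k$ and $2\le\rho\le k$, both are $d^{\Theta(1)}k^{\Theta(\rho/\log\rho)}$;
2. if $k\to\infty$ and $d\le k^{O(1)}$, they are polynomial in $k$ if and only if $\sigma/\Delta=O(1+(\log k)/d)$.

## 4 Conclusion

We determined the sample and time complexity of recovering a separated mixture of linear regressions, up to a polynomial, for every number of components, dimension and noise level. We have not optimized the constants in the exponents, and the analysis relies on Gaussian covariates. It remains open to find the optimal constants, and to decide whether a similar exponent governs Wasserstein estimation of the mixing distribution without separation.

## Appendix A. Proofs

### A.1 Proof of Theorem 3: dimension-free eigenvalue bound

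Fix $\nu\in\mathbb R^k$ with $\sum_i|\nu_i|=1$, and delete the indices where $\nu_i=0$. Translate the points so that one with largest $|\nu_i|$ is at the origin. Let $S=\operatorname{diag}(\operatorname{sign}\nu_i)$. For $0<\tau\le v$, define a matrix $M=M(\tau,v)$ and a number $H(\tau,v)$ by
$$M_{ij}=\sqrt{|\nu_i\nu_j|}\;e^{\tau\langle x_i,x_j\rangle-v(\|x_i\|^2+\|x_j\|^2)/2},$$
$$H(\tau,v)=\operatorname{tr}(MSMS)=\sum_{i,j}\nu_i\nu_j\,e^{2\tau\langle x_i,x_j\rangle-v(\|x_i\|^2+\|x_j\|^2)}.$$
Then $H(t,t)=\nu^\top K_t\nu$. The matrix $M$ is a diagonal rescaling of $K_{\tau/2}$, so it is positive definite. Also $1/k\le\operatorname{tr}M\le1$. Its eigenvalues therefore lie in $(0,1]$, and
$$1/k\le\operatorname{tr}M^{\theta}\le\operatorname{tr}M^{\theta'}\le k\qquad(0<\theta'\le\theta\le1).\tag{1}$$

*Step 1: Propagation of smallness.*

**Lemma 9.** Let $0<\tau\le v$ and $t>0$.

(a) If $v\le t$, then $0\le H(\tau,v)\le kH(t,t)$.

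(b) If $v\ge t$ and $kH(t,t)\le e^{-E}$ with $E\ge0$, then $H(\tau,v)\le e^{-Et/(2v)}$.

*Proof.* (a) The operator
$$T(\tau,v)=\sum_i\nu_ie^{-v\|x_i\|^2}\varphi_\tau(x_i)\varphi_\tau(x_i)^\top$$
has rank at most $k$, and $\|T(\tau,v)\|_F^2=H(\tau,v)$. The families $\varphi_t(x_i)$ and $\varphi_v(x_i)\otimes\varphi_{t-v}(x_i)$ have the same Gram matrix. Hence $T(v,v)$ is a partial trace of an isometric copy of $T(t,t)$. Moreover, $T(\tau,v)=RT(v,v)R$, where $R$ is the contraction that multiplies the $n$-th summand of $\mathcal F$ by $(\tau/v)^{n/2}$. Neither operation increases the trace norm, so
$$\|T(\tau,v)\|_F\le\|T(\tau,v)\|_1\le\|T(t,t)\|_1\le\sqrt k\,\|T(t,t)\|_F.$$

(b) Put $a=t/v$. By (a), we may assume $a<1$. Let
$$q_{ij}=v(\|x_i\|^2+\|x_j\|^2)-2\tau\langle x_i,x_j\rangle\ge0,\qquad F(z)=\sum_{i,j}\nu_i\nu_je^{-zq_{ij}}.$$
The entire function $F$ satisfies $|F|\le1$ on $\{\operatorname{Re}z\ge0\}$. For $z\in(0,a]$ we have $F(z)=H(z\tau,zv)$, so $|F(z)|\le e^{-E}$ by (a).

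The map $z\mapsto\sqrt{z^2-a^2}$ sends $\{\operatorname{Re}z>0\}\setminus[0,a]$ conformally onto the right half-plane. It sends the slit to $\mathrm i[-a,a]$ and the point $1$ to $\sqrt{1-a^2}$. The harmonic measure of the slit seen from $1$ is thus $\frac2\pi\arcsin a\ge a/2$. Since $\log|F|$ is subharmonic and bounded above, $\log|F(1)|\le-Ea/2$. ∎

*Step 2: Growth within one scale.* This is the only step that uses separation.

**Lemma 10.** Let $m\ge2$, $0<\theta\le1/2$ and $s=4m\theta$. Suppose that $kH(r,r+2s)\le e^{-7m/\theta}$ for all $r\in[s,2s]$. Then
$$\operatorname{tr}M(2s,4s)^{\theta/2}\ge e^m\operatorname{tr}M(s,3s)^{\theta}.$$

*Proof.* Write $M_r=M(r,r+2s)$, $Z_r(\theta)=\operatorname{tr}M_r^\theta$ and $Q=M_r^{\theta/2}$. For $l\le d$, let $D_l$ be the diagonal matrix of the $l$-th coordinates of the points. Then
$$\partial_r(M_r)_{ij}=-\tfrac12\|x_i-x_j\|^2(M_r)_{ij},\qquad\text{that is,}\qquad\partial_rM_r=-\tfrac12\sum_l[D_l,[D_l,M_r]].$$
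Let the indices $p,q$ refer to an orthonormal eigenbasis of $M_r$, with eigenvalues $\mu_p$. We obtain
$$\partial_rZ_r(\theta)=\theta\operatorname{tr}\big(M_r^{\theta-1}\partial_rM_r\big)=\frac\theta2\sum_{l,p,q}(D_l)_{pq}^2\,(\mu_p-\mu_q)\big(\mu_q^{\theta-1}-\mu_p^{\theta-1}\big).$$
For $a\ge b>0$, the Cauchy–Schwarz inequality gives
$$\big(a^{\theta/2}-b^{\theta/2}\big)^2=\frac{\theta^2}4\Big(\int_b^ay^{\theta/2-1}dy\Big)^2\le\frac{\theta^2}{4(1-\theta)}(a-b)\big(b^{\theta-1}-a^{\theta-1}\big).$$
Since $\theta\le1/2$, it follows that
$$\partial_rZ_r(\theta)\ge\frac1\theta\sum_l\|[D_l,Q]\|_F^2=\frac1\theta\sum_{i,j}\|x_i-x_j\|^2Q_{ij}^2\ge\frac{Z_r(\theta)-\operatorname{tr}(QSQS)}{2\theta}.\tag{2}$$
The last step uses $\|x_i-x_j\|^2\ge(1-S_{ii}S_{jj})/2$. The same computation shows that both $Z_r(\theta)$ and $Z_r(\theta/2)$ are nondecreasing in $r$.

Next, the function $f(y)=\sum_{p,q}S_{pq}^2(\mu_p\mu_q)^y$ is log-convex. It satisfies $f(1)=H(r,r+2s)$ and $f(\theta/2)=\operatorname{tr}(QSQS)$. Since $S$ is orthogonal, the arithmetic–geometric mean inequality gives $f(\theta/4)\le Z_r(\theta/2)$. Put $\vartheta=\theta/(4-\theta)\ge\theta/4$, so that $\theta/2=(1-\vartheta)\theta/4+\vartheta$. Using $Z_r(\theta/2)\ge1/k$, we get
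$$\operatorname{tr}(QSQS)\le Z_r(\theta/2)\,\big(kH(r,r+2s)\big)^{\vartheta}\le e^{-7m/4}Z_r(\theta/2)\le\tfrac12e^{-m}Z_r(\theta/2).\tag{3}$$

Suppose that $\operatorname{tr}(QSQS)\ge Z_r(\theta)/2$ for some $r\in[s,2s]$. Then (3) and monotonicity give
$$Z_{2s}(\theta/2)\ge Z_r(\theta/2)\ge e^mZ_r(\theta)\ge e^mZ_s(\theta).$$
Otherwise, (2) gives $\partial_r\log Z_r(\theta)\ge1/(4\theta)$ throughout $[s,2s]$. This interval has length $4m\theta$, so (1) yields $Z_{2s}(\theta/2)\ge Z_{2s}(\theta)\ge e^mZ_s(\theta)$. ∎

*Step 3: Change of scale.*

**Lemma 11.** For $s>0$ and $0<\theta\le1$,
$$\operatorname{tr}M(s/16,3s/16)^{\theta/16}\ge\tfrac12\operatorname{tr}M(2s,4s)^{\theta/2}.$$

*Proof.* Expanding $e^{\tau\langle x_i,x_j\rangle}$ gives $M(\tau,4s)=\sum_{n\ge0}\tau^nG_n$, where the matrices $G_n\succeq0$ do not depend on $\tau$. Also $M(4s,4s)\preceq\mathbf I$. Splitting the series after any index $n_0\ge0$ gives
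$$M(2s,4s)\preceq32^{n_0}M(s/16,4s)+2^{-n_0-1}\mathbf I.$$
Furthermore, $M(s/16,4s)=D\,M(s/16,3s/16)\,D$ for a diagonal contraction $D$.

Let $\mu$ and $\mu'$ be the $p$-th largest eigenvalues of $M(2s,4s)$ and $M(s/16,3s/16)$. The min–max principle gives $\mu\le32^{n_0}\mu'+2^{-n_0-1}$. Choose $n_0=\lceil\log_2(1/\mu)\rceil$. Then $\mu/2\le(2/\mu)^5\mu'$, so
$$(\mu')^{\theta/16}\ge(\mu/2)^{3\theta/8}\ge\mu^{\theta/2}/2.$$
Summing over $p$ proves the lemma. ∎

*Step 4: Iteration.* Let $E=256m^2/t$, and suppose that $kH(t,t)\le e^{-E}$. For $0\le i\le J$, set
$$\theta_i=\frac{16^{-i}}{2J},\qquad s_i=4m\theta_i,\qquad\Phi_i=\operatorname{tr}M(s_i,3s_i)^{\theta_i}.$$
We have $s_i\ge m\,32^{-J}\ge t$ and $\theta_i\log k\le m$. For $r\in[s_i,2s_i]$, Lemma 9(b) therefore gives
$$kH(r,r+2s_i)\le k\,e^{-Et/(8s_i)}=k\,e^{-8m/\theta_i}\le e^{-7m/\theta_i}.$$
Lemmas 10 and 11 yield $\Phi_{i+1}\ge(e^m/2)\Phi_i$ for $i<J$. By (1),
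$$k\ge\Phi_J\ge(e^m/2)^J/k=(e^2/2)^Jk,$$
which is a contradiction.

Thus $\nu^\top K_t\nu\ge e^{-E}/k$ whenever $\sum_i|\nu_i|=1$. A Euclidean unit vector has $\ell_1$ norm at least one, so the theorem follows. ∎

### A.2 Proof of Proposition 4: all dimensions and noise levels

*Case 1: $\rho\le k$ and $d\le\log k/\log(2+\rho)$.* We include a short proof of the classical bound. For an integer $n\ge1$, at most $(2n+3)^d\le5^{dn}$ points lie within distance $n+1$ of a given point. For $t\ge3d$, each off-diagonal row sum of $K_t$ is thus at most $\sum_{n\ge1}(5e^{-3})^{dn}<1/2$. Hence $\frac12\mathbf I\preceq K_t\preceq2\mathbf I$ for such $t$.

Now let $t\le3d$. We have $\nu^\top K_t\nu=\int|\sum_j\nu_je^{\mathrm i\langle\omega,x_j\rangle}|^2p_t(\omega)\,d\omega$, where $p_t(\omega)=(4\pi t)^{-d/2}e^{-\|\omega\|^2/(4t)}$. If $\|\omega\|^2\ge72d^2$, then $p_{3d}(\omega)\le p_{6d}(\omega)/8$. Otherwise $p_{3d}(\omega)\le e^{18d^2/t}p_t(\omega)$. Consequently
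$$\tfrac12\mathbf I\preceq K_{3d}\preceq\tfrac18K_{6d}+e^{18d^2/t}K_t\preceq\tfrac14\mathbf I+e^{18d^2/t}K_t.$$
So $\lambda_{\min}(K_t)\ge\frac14e^{-18d^2/t}$ for every $t>0$. In this case $\Psi\ge\rho d$, and therefore $t\ge\Psi/\rho^2$ implies $d^2/t\le\Psi$.

*Case 2: $\rho\le k$ and $d>m_0:=\log k/\log(2+\rho)$.* Here $\Psi=\log k+\rho m_0$ and $m_0\ge1/2$. Take $J=\lceil\log(2+\rho)/\log32\rceil$ in Theorem 3, so that $m\le11m_0$. The value $t'=m/(32(2+\rho))$ satisfies both $t'\le m\,32^{-J}$ and $t'\le m_0/\rho$. By monotonicity,
$$\lambda_{\min}(K_{m_0/\rho})\ge\lambda_{\min}(K_{t'})\ge k^{-1}e^{-C(2+\rho)m_0}.\tag{4}$$
This suffices, because $m_0/\rho\le\Psi/\rho^2$ and $(2+\rho)m_0\le C\Psi$. The bound (4) itself holds in every dimension.

*Case 3: $\rho>k$.* Applying (4) with $k$ in place of $\rho$ gives $\lambda_{\min}(K_{1/k})\ge e^{-Ck}$. We use the following inequality of Nazarov (1993). If $P(s)=\sum_{j\le k}c_je^{\mathrm i\omega_js}$ with real $\omega_j$, and $A$ is a subset of positive measure of an interval $U$, then
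$$\sup_U|P|\le(C|U|/|A|)^{k-1}\sup_A|P|.$$

Take $P(s)=\sum_j\nu_je^{\mathrm is\langle g,x_j\rangle}$ with $g\sim\mathcal N(0,2\mathbf I_d)$, so that $\mathbf E|P(s)|^2=\nu^\top K_{s^2}\nu$. Let $U=[0,k^{-1/2}]$ and $s_0=\sqrt k/\rho\in U$. Let $A$ be the subset of $[0,s_0]$ where $|P|^2$ is at most twice its average over $[0,s_0]$. Then $|A|\ge s_0/2$. Taking expectations in Nazarov's inequality and applying Lemma 9(a), we obtain
$$\nu^\top K_{1/k}\nu\le2\Big(\frac{C\rho}k\Big)^{2k}\frac1{s_0}\int_0^{s_0}\nu^\top K_{s^2}\nu\,ds\le2k\Big(\frac{C\rho}k\Big)^{2k}\nu^\top K_{k/\rho^2}\nu.$$
Hence $\lambda_{\min}(K_{k/\rho^2})\ge e^{-C\Psi}$. Since $k\le\Psi$, monotonicity completes the proof. ∎

### A.3 Proof of Proposition 5: one refinement step

*Step 1: Compressed moments.* Fix the center $\beta$ and a frequency $\kappa>0$. Put $\varphi=\varphi_{1/8}$ and
$$b_j=\kappa(\beta_j-\beta),\qquad a=e^{-\kappa^2\sigma^2/2},\qquad u_j=\sqrt{aw_j}\;e^{-\|b_j\|^2/4}\varphi(b_j)\in\mathcal F.$$
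Note that $\|u_j\|^2=aw_je^{-3\|b_j\|^2/8}$.

**Lemma 12.** Let $\eta,\delta\in(0,1/2)$. With $(dk/(\eta\delta))^C$ samples and operations, one can construct an implicitly represented map $\Pi:\mathcal F\to\mathbb R^D$ with orthonormal rows, and a symmetric matrix $\hat\Gamma$, such that with probability at least $1-\delta$,
$$\sum_j(1+\|b_j\|^2)\,\|u_j-\Pi^\top\Pi u_j\|^2\le\eta\qquad\text{and}\qquad\|\hat\Gamma-\Gamma\|_F\le\eta.$$
Here $\Gamma=\sum_j\big((1,b_j)\otimes\Pi u_j\big)\big((1,b_j)\otimes\Pi u_j\big)^\top$.

*Proof.* For each sample, draw an independent $X'\sim\mathcal N(0,\mathbf I_d)$, and set
$$\omega=X'-\mathrm iX,\qquad\zeta=e^{\mathrm i\kappa(Y-\langle\beta,X\rangle)}.$$
A Gaussian integral gives $\mathbf E[\zeta e^{\langle z,\omega\rangle}]=\sum_jaw_je^{-\|b_j\|^2/2}e^{\langle z,b_j\rangle}$ for $z\in\mathbb R^d$, where the pairing is bilinear. Differentiating at $z=0$ gives
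$$\mathbf E[\zeta\,\omega^{\otimes n}]=\sum_jaw_je^{-\|b_j\|^2/2}\,b_j^{\otimes n}.\tag{5}$$

We have $\mathbf E\,\omega\omega^\top=0$ and $\mathbf E\,\omega\bar\omega^\top=2\mathbf I_d$. Wick's formula then gives $\mathbf E|\langle T,\omega^{\otimes n}\rangle|^2\le2^nn!\,\|T\|^2$ for every real tensor $T$ of order $n$. Write $\omega_n=(8^nn!)^{-1/2}\omega^{\otimes n}$. For a unit tensor $T$ and $l\in\{0,1,2\}$, it follows that
$$\mathbf E\big|\zeta\,\langle T,\omega_n\otimes\omega_{n'}\otimes\omega^{\otimes l}\rangle\big|^2\le\frac{2^{n+n'+2}(n+n'+2)!}{8^{n+n'}n!\,n'!}\le\frac{4(n+n'+2)^2}{2^{n+n'}}\le18.\tag{6}$$

Let $\eta_0=(\eta/k)^{C}$ and $n_0=\lceil\log_2(1/\eta_0)\rceil$. Denote the $n$-th block of $u_j$ by $u_{j,n}$. We construct maps $\Pi_n$ on $(\mathbb R^d)^{\otimes n}$ for $n\le n_0$, each with at most $k$ orthonormal rows, starting from $\Pi_0=1$.

Given $\Pi_{n-1}$, put $v_j=(\Pi_{n-1}\otimes\mathbf I_d)u_{j,n}$ and $W=(\Pi_{n-1}\otimes\mathbf I_d)\omega_n$. By (5), the matrix $\operatorname{Re}(\zeta WW^\top)$ has mean $A_n=\sum_jv_jv_j^\top$. It has at most $(kd)^2$ entries, and (6) bounds the second moment of each. An average over polynomially many fresh samples thus gives $\hat A_n$ with $\|\hat A_n-A_n\|_F\le\eta_0$, except with probability $\delta/(n_0+1)$.

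Let the rows of $U_n$ be the top $k$ orthonormal eigenvectors of $\hat A_n$, or all of them if there are fewer. Set $\Pi_n=U_n(\Pi_{n-1}\otimes\mathbf I_d)$. The recursion
$$\Pi_n\omega_n=(8n)^{-1/2}\,U_n\big((\Pi_{n-1}\omega_{n-1})\otimes\omega\big)$$
evaluates all the required vectors in polynomial time.

Since $A_n\succeq0$ has rank at most $k$, the discarded eigenvalues of $\hat A_n$ are at most $\eta_0$. So $A_n\preceq2\eta_0\mathbf I$ on the discarded subspace, and $\|v_j\|^2-\|U_nv_j\|^2\le2\eta_0$. The errors $e_{j,n}=\|u_{j,n}\|^2-\|\Pi_nu_{j,n}\|^2$ therefore satisfy $e_{j,0}=0$ and
$$e_{j,n}\le\frac{\|b_j\|^2}{8n}\,e_{j,n-1}+2\eta_0.$$
Unrolling this recursion gives $e_{j,n}\le2\eta_0e^{\|b_j\|^2/8}$. The remaining blocks satisfy
$$\sum_{n>n_0}\|u_{j,n}\|^2\le2^{-n_0}e^{-\|b_j\|^2/2}\sum_{n\ge0}\frac{(\|b_j\|^2/4)^n}{n!}\le\eta_0.$$

Let $\Pi=\bigoplus_{n\le n_0}\Pi_n$. Then $\|u_j-\Pi^\top\Pi u_j\|^2$ is at most $(2n_0+1)\eta_0e^{\|b_j\|^2/8}$. It is also at most $\|u_j\|^2\le e^{-3\|b_j\|^2/8}$. Taking the geometric mean of these bounds and using $(1+y)e^{-y/8}\le4$, we get
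$$\sum_j(1+\|b_j\|^2)\|u_j-\Pi^\top\Pi u_j\|^2\le4k\sqrt{(2n_0+1)\eta_0}\le\eta.$$

Finally, let $W=(1,\omega)\otimes(\Pi_n\omega_n)_{n\le n_0}$. By (5), the matrix $\operatorname{Re}(\zeta WW^\top)$ has mean $\Gamma$. By (6), its average over polynomially many fresh samples is a suitable $\hat\Gamma$, except with probability $\delta/(n_0+1)$. ∎

*Step 2: The procedure.* For a sufficiently large absolute constant $C_0$, set
$$\ell=C_0\Big(\Psi+\log\frac{\Delta}{\alpha\varepsilon}\Big),\qquad\kappa=\frac{\sqrt\ell}{\max\{r,\sigma\}},\qquad h=\frac{\kappa r}{72},\qquad\gamma=\tfrac12h^2e^{-3\ell}.$$
Then $a\ge e^{-\ell/2}$ and $\alpha\ge e^{-\ell/2}$. Since $r\ge\varepsilon$ and $\rho\le e^\Psi$, we also have $e^{-\ell}\le72h\le\sqrt\ell$. Apply Lemma 12 with failure probability $\delta/2$ and accuracy $\eta=(de^\ell)^{-C_1}$, where $C_1$ is a sufficiently large absolute constant.

Draw a $p\times d$ matrix $G$ with independent uniform entries $\pm p^{-1/2}$, where $p=\lceil C\log(k/\delta)\rceil$. By the Johnson–Lindenstrauss lemma (Achlioptas, 2003), with probability at least $1-\delta/2$,
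$$\tfrac12\|b-b'\|\le\|Gb-Gb'\|\le2\|b-b'\|\qquad\text{for all }b,b'\in\{0,b_1,\dots,b_k\}.$$
From now on, assume that this event and the event of Lemma 12 hold.

Let $\mathcal Z$ be the set of points of the lattice $(h/\sqrt p)\mathbb Z^p$ with norm at most $145h$. Every point of norm at most $144h$ is within $h$ of $\mathcal Z$. By a volume comparison, $\mathcal Z$ has at most $C^p$ elements, and it can be enumerated in time $C^p\le(k/\delta)^{O(1)}$.

For $z\in\mathcal Z$ and $q\in\mathbb R^D$, define
$$T_0(q)=\sum_i\langle q,\Pi u_i\rangle^2,\qquad T_1(q)=\sum_i\langle q,\Pi u_i\rangle^2\,b_i,$$
$$V_z(q)=\sum_i\langle q,\Pi u_i\rangle^2\big(4h^2-\|Gb_i-z\|^2\big).$$
These are quadratic in $q$, and they are known linear functions of $\Gamma$. Let $\hat T_0,\hat T_1,\hat V_z$ be the same functions of $\hat\Gamma$. For $\|q\|\le1$, the errors in $T_0$ and $T_1$ are at most $\eta$. Since $\|G\|_F^2=d$, we also have
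$$|\hat V_z(q)-V_z(q)|\le(4h^2+\|z\|^2+d)\,\eta\le\gamma/2.\tag{7}$$

For each $z\in\mathcal Z$, compute a top unit eigenvector $q$ of $\hat V_z$. If $\hat V_z(q)\ge\gamma$, we *accept* $z$ and add $\beta+\hat T_1(q)/(\kappa\hat T_0(q))$ to the list. The total cost is $(de^\ell/\delta)^C$, as required.

*Step 3: Accepted points give accurate outputs.* Suppose that $z$ is accepted. By (7), $V_z(q)\ge\gamma/2$, and so $T_0(q)\ge\gamma/(8h^2)=e^{-3\ell}/16$. The probabilities $\pi_i=\langle q,\Pi u_i\rangle^2/T_0(q)$ satisfy $\sum_i\pi_i\|Gb_i-z\|^2\le4h^2$. Hence some $j$ has $\|Gb_j-z\|\le2h$. For every such $j$,
$$\Big\|\frac{T_1(q)}{T_0(q)}-b_j\Big\|\le\sum_i\pi_i\|b_i-b_j\|\le2\sum_i\pi_i\|Gb_i-Gb_j\|\le8h.$$
Similarly, $\|T_1(q)/T_0(q)\|\le2\sum_i\pi_i\|Gb_i\|\le294h$. Replacing $T_0,T_1$ by their estimates therefore moves the ratio by at most $\eta(1+294h)/(T_0(q)-\eta)\le h$.

So the output is within $9h/\kappa=r/8$ of every $\beta_j$ with $\|Gb_j-z\|\le2h$. This proves property 1.

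*Step 4: Every nearby regressor is found.* Suppose that $\|\beta_j-\beta\|\le r$, so that $\|b_j\|\le72h\le\sqrt\ell$. Choose $z\in\mathcal Z$ with $\|Gb_j-z\|\le h$. By Step 3, it suffices to show that $z$ is accepted. We first find a unit vector $f\in\mathcal F$ such that
$$\sum_i\langle f,u_i\rangle^2\big(4h^2-\|Gb_i-z\|^2\big)\ge2\gamma.\tag{8}$$

Suppose first that $r<\sigma$. The Gram matrix of the unit vectors $u_i/\|u_i\|$ has entries $e^{-\|b_i-b_{i'}\|^2/16}$. It is the matrix $K_t$ of the points $\beta_i/\Delta$, with $t=\ell/(16\rho^2)\ge\Psi/\rho^2$. By Proposition 4, its least eigenvalue is at least $e^{-\ell}$. So there is a unit vector $f$, orthogonal to every $u_i$ with $i\neq j$, such that
$$\langle f,u_j\rangle^2\ge e^{-\ell}\|u_j\|^2\ge e^{-3\ell}.$$
This gives (8).

Suppose now that $r\ge\sigma$, so that $h=\sqrt\ell/72$. Take $f=\varphi(4b_j)/\|\varphi(4b_j)\|$ and write $s_i=\|b_i-b_j\|$. A direct computation gives
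$$\langle f,u_i\rangle^2=a\,e^{-3\|b_j\|^2/2}\,w_i\,e^{-s_i^2/2}.$$
The factor $4h^2-\|Gb_i-z\|^2$ is at least $3h^2$ for $i=j$, nonnegative when $s_i\le h/2$, and at least $-16s_i^2$ when $s_i>h/2$. For large $C_0$, the last case satisfies $16s_i^2e^{-s_i^2/2}\le4h^2e^{-h^2/8}\le2\alpha h^2$. The left side of (8) is therefore at least $a\,e^{-3\ell/2}\alpha h^2\ge2\gamma$.

In either case, put $q_0=\Pi f$, so that $\|q_0\|\le1$. We have
$$\big|\langle q_0,\Pi u_i\rangle^2-\langle f,u_i\rangle^2\big|\le2\|u_i\|\,\|u_i-\Pi^\top\Pi u_i\|,\qquad\big|4h^2-\|Gb_i-z\|^2\big|\le C\ell(1+\|b_i\|^2).$$
Also $\sum_i(1+\|b_i\|^2)\|u_i\|^2\le2$. By Cauchy–Schwarz and Lemma 12, $V_z(q_0)$ differs from the left side of (8) by at most $C\ell\sqrt\eta\le\gamma/2$. Then (7) gives $\hat V_z(q_0)\ge\gamma$. The top eigenvalue of $\hat V_z$ is thus at least $\gamma$, and $z$ is accepted. ∎

### A.4 Proof of Theorem 6: the full algorithm

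Since $k\ge2$, we have $B\ge\Delta/2\geq 2\varepsilon$. Let $n=\lceil\log_2(B/\varepsilon)\rceil$, and use the radii $r=2^n\varepsilon,2^{n-1}\varepsilon,\dots,\varepsilon$ in turn. At the start of the round with radius $r$, we hold at most $k$ centers, and every $\beta_j$ is within $r$ of one of them. Initially the only center is $0$.

In each round, apply Proposition 5 to every center, with fresh samples and $\delta=1/(10k(n+1))$. With probability at least $9/10$, all calls succeed. From the union of the lists, greedily choose a maximal subset whose pairwise distances exceed $r/4$, and take it as the new set of centers.

Each new center is within $r/8$ of a regressor. No two of them can be that close to the same regressor, so there are at most $k$. By maximality, every regressor is within $r/8+r/4\le r/2$ of a new center. The invariant is preserved.

After the last round, every regressor is within $\varepsilon/2<\Delta/2$ of one of at most $k$ centers. By separation, this correspondence is a bijection. There are at most $k(n+1)$ calls and $k\le e^\Psi$, which gives the stated cost. ∎

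### A.5 Proof of Theorem 7: the lower bound

Suppose that an estimator succeeds with $N$ samples. Call two sets of regressors *incompatible* if one contains a point at distance at least $\Delta$ from every point of the other. No output is $(\Delta/4)$-accurate for two incompatible sets.

*Step 1: The bound $N>kd/4$.* Draw $\beta_1$ uniformly from the sphere of radius $\Delta$, and let $\beta_j=j\Delta e_1$ for $j\ge2$. Reveal the labels and the noise to the estimator. Let $P$ be the projection onto the span of the covariates with label $1$. Then $\mathbf E\|P\beta_1\|^2\le\Delta^2N/(kd)$.

If $N\le kd/4$, then $\|P\beta_1\|^2\le\Delta^2/2$ with probability at least $1/2$. Replacing $\beta_1$ by $2P\beta_1-\beta_1$ preserves its law and all the observations. On that event, it also produces an incompatible set of regressors. The estimator then fails with probability at least $1/4$, a contradiction.

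*Step 2: Two mixtures with matching moments.* Let $1\le m\le d$ and $D\ge1$ be integers with $k':=\binom{D+m}m\le k$. Put $R=3\Delta(k')^{1/m}$.

By a volume comparison, the ball of radius $2\Delta(k')^{1/m}$ in $\mathbb R^m\subseteq\mathbb R^d$ contains points $z_1,\dots,z_{k'}$ at mutual distance at least $2\Delta$. For $v$ on the boundary of $[-1,1]^{k'}$, define
$$\beta_j(v)=z_j+\tfrac\Delta2v_je_1\quad(j\le k'),\qquad\beta_j(v)=\big(R+(j-k')\Delta\big)e_1\quad(k'<j\le k).$$
With equal weights, these regressors define a member $P_v$ of the class. The first $k'$ of them have norm at most $R$. Since some $|v_j|$ equals $1$, the regressors of $P_v$ and $P_{-v}$ are incompatible.

There are $k'-1$ nonconstant monomials of degree at most $D$ on $\mathbb R^m$. By the Borsuk–Ulam theorem, a continuous map from the boundary of $[-1,1]^{k'}$ to $\mathbb R^{k'-1}$ takes the same value at some pair $\pm v$. Hence there is a $v$ for which the signed measure
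$$\chi=\frac1k\sum_{j\le k'}\big(\delta_{\beta_j(v)}-\delta_{\beta_j(-v)}\big)$$
annihilates every polynomial of degree at most $D$.

*Step 3: Control of the total variation.* Assume $R\le\sigma/2$. Let $\mathrm{He}_n$ denote the probabilists' Hermite polynomials. The likelihood ratio of the single regression with vector $\beta$ to the one with vector $0$ is
$$\sum_{n\ge0}\frac{\langle\beta,X\rangle^n}{\sigma^nn!}\,\mathrm{He}_n(Y/\sigma).$$
We use Cauchy–Schwarz, the orthogonality of these polynomials, and the bound $\mathbf E\langle\beta,X\rangle^{2n}\le2^nn!\,\|\beta\|^{2n}$. They give
$$4\,\mathrm{TV}(P_v,P_{-v})^2\le\sum_{n>D}\frac{\mathbf E\big(\int\langle\beta,X\rangle^nd\chi(\beta)\big)^2}{\sigma^{2n}n!}\le4\sum_{n>D}\Big(\frac{2R^2}{\sigma^2}\Big)^n\le4\Big(\frac{2R^2}{\sigma^2}\Big)^D.$$
Incompatibility forces $N\cdot\mathrm{TV}(P_v,P_{-v})\ge4/5$. Therefore
$$N\ge\frac45\Big(\frac{\sigma}{\sqrt2R}\Big)^D.\tag{9}$$

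*Step 4: Choice of parameters.*

- **If $200\le\rho\le k$,** take $m=\min\{d,\lfloor\log k/\log\rho\rfloor\}$ and $D=\lfloor m\rho/100\rfloor$. Then $(k')^{1/m}\le e(1+D/m)\le\rho/24$, so $k'\le k$ and $R\le\sigma/8$. Also $D\ge m\rho/200\ge(\Psi-\log k)/400$. By (9), $N\ge\frac45e^{c(\Psi-\log k)}$.
- **If $\rho\ge25k$,** take $m=1$ and $D=k-1$, so that $R=3k\Delta$. By (9), $N\ge\frac45(\rho/(5k))^{k-1}\ge\frac45e^{\Psi/8}$.
- **If $200\le k<\rho<25k$,** then $\Psi\le5k$. Adding independent noise to the responses turns our estimator into one for the ratio $k$. The first case then gives $N\ge\frac45e^{ck}\ge\frac45e^{c\Psi/5}$.
- **In all other cases,** $\Psi\le C\log k$, and Step 1 already proves the theorem.

In the first three cases, $N\ge\max\{kd/4,\frac45e^{c(\Psi-\log k)}\}$. Taking the geometric mean gives $N\ge c(d\,e^\Psi)^c$. ∎
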